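\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\norm}[1]{\Vert#1\Vert}
\newcommand{\Real}{\mathbb R}
\newcommand{\Eb}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\Ac}{\mathcal A}
\newcommand{\Ec}{\mathcal E}
\newcommand{\Pc}{\mathcal P}
\newcommand{\Qc}{\mathcal Q}
\newcommand{\Yc}{\mathcal Y}
\newcommand{\one}{\mathbf 1}
\allowdisplaybreaks

\title{Worst-Case Maximal Inequalities for Heavy-tailed Random Vectors in Every Symmetric Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
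Consider averages of independent centered random vectors with bounded coordinate variances and a bounded $q$th envelope moment. We determine the worst-case expectation and upper quantiles of every symmetric norm of the average, up to universal constants and for all parameter values. The earlier characterization of Chang covers the expected top-$k$ Euclidean norm when the variance is not too small. For a general norm a new effect appears: the envelope moment has to be divided among the ranks of the coordinates. The result extends to martingale differences and to Orlicz constraints, which also settles the envelope and marginal sub-Weibull classes in every regime. For the top-$k$ norm we further allow unequal variances.
\end{abstract}

\section{Introduction}

High-dimensional statistics often needs a bound on a sample average when only the coordinate variances and a tail condition are known. \citet{BK} studied the best such bound for the expected coordinate-wise maximum under an envelope moment condition. \citet{Chang} sharpened their upper bound, extended it to the top-$k$ Euclidean norm, and proved matching lower bounds. For each of the three classes studied there, the characterization requires the variance to be large enough.

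This paper concerns the size of
\[
 \norm{\bar X},\qquad \bar X=\frac1n\sum_{i=1}^nX_i,
\]
where $\norm\cdot$ is a \emph{symmetric} norm on $\Real^p$, that is, one invariant under permutations and sign changes of the coordinates. Writing $|x|_{(1)}\ge\dots\ge|x|_{(p)}$ for the ordered absolute coordinates, one example is $\norm x_{(k),2}=(\sum_{j\le k}|x|_{(j)}^2)^{1/2}$. Others are the $\ell_r$, sorted-$\ell_1$, $k$-support and Orlicz norms and their duals. Symmetric norms of vectors with independent coordinates were estimated by \citet{GLSW}, \citet{MS02} and \citet{Junge}. Here the coordinates may be arbitrarily dependent.

We find the worst case for every such norm, in expectation and at every confidence level of at least $3/4$, with no restriction on the variance. Section~\ref{sec:moment} gives the explicit answer for finite moments. It is deduced from a general result in Section~\ref{sec:orlicz}, which Section~\ref{sec:weibull} applies to sub-Weibull tails.

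The constants in $\lesssim$ and $\asymp$ are universal; in particular, they depend neither on $q$ nor on the norm. They have not been optimized. We write $\one_A$ for the indicator vector of $A$ and $Q_\delta(Z)=\inf\{z:\Pb(Z>z)\le\delta\}$. For $\delta\in(0,1]$ and $k\in[p]$ we put throughout
\begin{equation}\label{eq:tk}
 u=\log\frac1\delta,\qquad
 t_k=\max\Big\{1,\ \frac14\log\frac pk,\ \frac u4\Big\},\qquad
 L=\log\frac{ep}{k\delta}.
\end{equation}
Statements about expectations correspond to $\delta=1$.

\section{Finite-moment envelope classes}\label{sec:moment}

Let $q\ge2$ and $0<\sigma\le B$. The class $\Pc_{n,p}(q,\sigma,B)$ consists of the laws of independent centered $X_1,\dots,X_n\in\Real^p$ with
\begin{equation}\label{eq:class}
 \max_{j\le p}\frac1n\sum_{i=1}^n\Eb X_i(j)^2\le\sigma^2,\qquad
 \frac1n\sum_{i=1}^n\Eb\norm{X_i}_\infty^q\le B^q .
\end{equation}
By Jensen's inequality, a value $\sigma>B$ gives the same class as $\sigma=B$. Define
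\[
 \Ec=\sup\Eb\norm{\bar X},\qquad \Qc(\delta)=\sup Q_\delta(\norm{\bar X}),
\]
with suprema over this class. A star restricts the supremum to iid laws, and a subscript $k$ indicates the norm $\norm\cdot_{(k),2}$.

For $t\ge1$ and $b\ge0$, set $\Lambda(t,b)=(b^2/\sigma^2)(t/n)^{1-2/q}$ and
\[
 R_\sigma(t,b)=\min\bigg\{b,\ \ \sigma\sqrt{\frac{e^t}n},\ \
 b\Big(\frac{t}{n\log(e+\Lambda(t,b))}\Big)^{1-1/q}\bigg\}.
\]
The rate is the deterministic quantity
\begin{align}
 \Gamma(\delta)={}&\sigma\Big\Vert\Big(\sqrt{1\wedge\frac{t_k}n}\Big)_{k\le p}\Big\Vert
 +\max\Big\{\norm y:\ \norm y_2\le\sigma\sqrt{\frac p{n\delta}},\
 \norm y_\infty\le\frac{B}{n^{1-1/q}\delta^{1/q}}\Big\}\notag\\
 &+\max\Big\{\Big\Vert\Big(\max_{l\ge k}R_\sigma(t_l,b_l)\Big)_{k\le p}\Big\Vert:\
 b_l\ge0,\ \sum_{l=1}^pb_l^q\le B^q\Big\}.\label{eq:Gamma}
\end{align}

\begin{theorem}\label{thm:main}
For all $n,p\ge1$, $q\ge2$, $0<\sigma\le B$, $\delta\in(0,1/4]$ and every symmetric norm,
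\[
 \Ec\asymp\Ec^*\asymp\Gamma(1),\qquad \Qc(\delta)\asymp\Qc^*(\delta)\asymp\Gamma(\delta).
\]
\end{theorem}

The first term of \eqref{eq:Gamma} comes from Rademacher coordinates and the second from a single large observation. The third comes from several large observations: a share $b_l^q$ of the envelope moment raises about $l$ coordinates to the level $R_\sigma(t_l,b_l)$. The envelope moment is divided among the ranks, while every rank uses the full variance.

\begin{corollary}\label{cor:topk}
For the norm $\norm\cdot_{(k),2}$ and all $\delta\in(0,1]$,
\[
 \Gamma(\delta)\asymp\sqrt k\bigg[\sigma\sqrt{1\wedge\frac Ln}+R_\sigma(L,B)
 +\min\Big\{\sigma\sqrt{\frac p{kn\delta}},\ \frac B{n^{1-1/q}\delta^{1/q}}\Big\}\bigg].
\]
For $\delta=1$ the last summand can be omitted.
\end{corollary}

\begin{remark}[Comparison with Corollary 2.7 of \citet{Chang}]
That result determines $\Ec_k$ when $\log\Lambda(\log(2p/k),B)\le1\vee\log(2p/k)$, and Proposition 2.4 there shows that its formula can fail otherwise. The third entry of $R_\sigma$ is the rate of \citet{BK} and \citet{Chang}. Corollary~\ref{cor:topk} removes the condition and adds the quantiles. For instance, $\Ec_k\asymp\sigma\sqrt{p/n}$ when $\sigma^2\le(k/p)B^2n^{2/q-1}$, whereas the earlier upper bound decays only logarithmically as $\sigma\downarrow0$.
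\end{remark}

One might expect to obtain $\Ec$ from the numbers $\mu_k=\Ec_k/\sqrt k$, by using either the worst single rank or all ranks at once. Both guesses are wrong.

\begin{proposition}\label{prop:multi}
For all sufficiently large $p$ there is a symmetric norm on $\Real^p$ such that, for $q=4$, $n\ge\log(ep)$, $\sigma=n^{1/2}$ and $B=n^{3/4}$,
\[
 \max_{k\le p}\mu_k\norm{\one_{[k]}}\asymp1,\qquad
 \Ec\asymp(\log\log p)^{3/4},\qquad
 \norm{(\mu_k)_{k\le p}}\asymp\log\log p .
\]
\end{proposition}

For the top-$k$ norm the variance bounds may also be unequal.

\begin{theorem}\label{thm:profile}
Let $B\ge\sigma_1\ge\dots\ge\sigma_p>0$, and replace the first condition in \eqref{eq:class} by $n^{-1}\sum_i\Eb X_i(j)^2\le\sigma_j^2$ for all $j$. For $k\in[p]$, put $L_j=\log(ej/k)$ and
\[
 D=\max_{k\le j\le p}\Big\{\sigma_j\sqrt{1\wedge\frac{L_j}n}+R_{\sigma_j}(L_j,B)\Big\}.
\]
Over this class, and over its iid subclass,
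\[
 \sup\Eb\norm{\bar X}_{(k),2}\asymp\Big(\frac1n\sum_{j\le k}\sigma_j^2\Big)^{1/2}
 +\min\Big\{\Big(\frac1n\sum_{j\le p}\sigma_j^2\Big)^{1/2},\ \frac{\sqrt k\,B}{n^{1-1/q}}\Big\}+\sqrt k\,D .
\]
\end{theorem}

The dimension enters only through the sequence $(\sigma_j)$. A formula of this kind for $k=1$ and independent Bernoulli coordinates is due to \citet{BV}.

\section{Orlicz classes}\label{sec:orlicz}

Call a continuous $\phi:[0,\infty)\to[0,\infty)$ a \emph{gauge} if $\phi(x)/x^2$ is nondecreasing, and let $\phi^{-1}(y)=\sup\{x:\phi(x)\le y\}$. Fix gauges $\phi\not\equiv0$ and $\psi$. Let $\Pc(\phi,\psi)$ be the class of martingale difference sequences $X_1,\dots,X_n\in\Real^p$ such that, almost surely,
\begin{equation}\label{eq:orlicz}
 \max_{j\le p}\sum_{i=1}^n\Eb_{i-1}\phi(|X_i(j)|)\le n,\qquad
 \sum_{i=1}^n\Eb_{i-1}\psi(\norm{X_i}_\infty)\le n .
\end{equation}
Here $\Eb_{i-1}$ is the conditional expectation given the past. The choice $\psi\equiv0$, $\psi^{-1}\equiv\infty$ means that there is no envelope constraint.

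For $t\ge0$ define
\[
 \Ac_\phi(t)=\Big\{x\in[0,\infty)^n:\ \sum_i\phi(x_i)e^{-\ell_i}\le n
 \text{ for some }\ell\in[0,\infty)^n\text{ with }\sum_i\ell_i\le t\Big\},
\]
and call $\ell$ a \emph{witness} for $x$. Switching $x_i$ on independently with probability $e^{-\ell_i}$ respects the $\phi$-constraint and produces $x$ with probability at least $e^{-t}$. For $t\ge1$ and $a\in[0,\infty)^n$, put
\begin{align*}
 g(t)&=v\sqrt{n(n\wedge t)},\qquad v=\phi^{-1}(1)\wedge\psi^{-1}(1),\\
 h(a,t)&=\max\Big\{\sum_ix_i:\ x\in\Ac_\phi(t),\ x\le a,\ x\text{ has at most $t$ nonzero entries}\Big\},\\
 \Yc_\delta&=\Big\{y\in\Real^p:\ \frac1p\sum_j\phi(|y_j|)\le\frac n\delta,\ \ \psi(\norm y_\infty)\le\frac n\delta\Big\},
\end{align*}
and
\[
 \Theta(\delta)=\frac1n\Big[\norm{(g(t_k))_{k\le p}}+\sup_{y\in\Yc_\delta}\norm y
 +\sup_{a\in\Ac_\psi(u/4)}\norm{(h(a,t_k))_{k\le p}}\Big].
\]

\begin{theorem}\label{thm:upper}
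Let $(X_i)\in\Pc(\phi,\psi)$ and $\delta\in(0,1)$. With probability at least $1-\delta$, the bound $\norm{\bar X}\le400\,\Theta(\delta)$ holds simultaneously for all symmetric norms. Moreover, $\Eb\norm{\bar X}\le1600\,\Theta(1)$.
\end{theorem}

\begin{theorem}\label{thm:lower}
For every symmetric norm and $\delta\in(0,1/4]$, there is an iid sequence in $\Pc(\phi,\psi)$ with $Q_\delta(\norm{\bar X})\gtrsim\Theta(\delta)$. There is also one with $\Eb\norm{\bar X}\gtrsim\Theta(1)$.
\end{theorem}

For the top-$k$ norm only a maximum over one integer remains. For $t\ge1$ and $s,w\ge0$, let
\[
 F(t,s,w)=\max_{m\in[n],\ m\le t}\ \frac mn\min\Big\{\phi^{-1}\Big(\frac nme^{t/m}\Big),\ \psi^{-1}\Big(\frac{nw}me^{s/m}\Big)\Big\}.
\]

\begin{corollary}\label{cor:orlicz}
For the norm $\norm\cdot_{(k),2}$ and all $\delta\in(0,1]$,
\[
 \Theta(\delta)\asymp\sqrt k\Big[v\sqrt{1\wedge\frac Ln}+F(L,u,1)\Big].
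\]
\end{corollary}

\begin{remark}[Earlier ideas used in the proofs]
Splitting a sum into its largest terms and a sub-Gaussian remainder is classical; see \citet{MS90} and \citet{HMS}. The blocking of Rademacher sums is from the former. The products in Lemma~\ref{lem:budget} are modelled on the dual form of the KL-inf statistic \citep{HT}. Using one Bernoulli switch per observation and one per entry follows \citet{Chang}. Randomly placed spikes are a standard obstruction for the sample mean; see \citet{Aden}. The first half of Lemma~\ref{lem:iid} is a version of the comparison of \citet{Pruss}, which \citet{BK} used for the same purpose.
\end{remark}

\section{Envelope and marginal sub-Weibull classes}\label{sec:weibull}

Let $\alpha,\sigma,K>0$ and $\norm W_{\psi_\alpha}=\inf\{c>0:\Eb e^{(|W|/c)^\alpha}\le2\}$. Consider independent centered vectors satisfying the variance condition in \eqref{eq:class}. The \emph{envelope class} requires in addition $\norm{\max_j|X_i(j)|}_{\psi_\alpha}\le K$ for all $i$. The \emph{marginal class} requires instead $\norm{X_i(j)}_{\psi_\alpha}\le K$ for all $i,j$. With $\omega(x)=x^2(e^{x^\alpha}-e)_+$, take
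\begin{align*}
 &\phi(x)=x^2/\sigma^2,&&\psi(x)=\omega(x/K),&&s=u&&\text{(envelope class)},\\
 &\phi(x)=(x^2/\sigma^2)\vee\omega(x/K),&&\psi\equiv0,&&s=L&&\text{(marginal class)}.
\end{align*}

\begin{corollary}\label{cor:weibull}
Over either class or its iid subclass, for every symmetric norm and $\delta\in(0,1/4]$, we have $\sup\Eb\norm{\bar X}\asymp_\alpha\Theta(1)$ and $\sup Q_\delta(\norm{\bar X})\asymp_\alpha\Theta(\delta)$. For $\norm\cdot_{(k),2}$ and $\delta\in(0,1]$,
\[
 \frac{\Theta(\delta)}{\sqrt k}\asymp_\alpha(\sigma\wedge K)\sqrt{1\wedge\frac Ln}
 +\max_{m\in[n],\ m\le L}\min\Big\{\sigma\sqrt{\frac mn}\,e^{L/(2m)},\
 \frac{Km}n\Big(\log\frac{en}m+\frac sm\Big)^{1/\alpha}\Big\}.
\]
For the envelope class and $\delta=1$, the maximum is, up to constants depending on $\alpha$,
\[
 \min\Big\{K,\ \sigma\sqrt{\frac p{kn}},\ \frac{KL}{n\Delta}\log^{1/\alpha}\Big(e+\frac{n\Delta}L\Big)\Big\},\qquad
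 \Delta=\log\Big(e+\frac{K^2L}{n\sigma^2}\log^{2/\alpha}\Big(e+\frac nL\Big)\Big).
\]
\end{corollary}

\begin{remark}[Comparison with Corollaries 3.3 and 4.5 of \citet{Chang}]
Both concern the expected top-$k$ norm. The first assumes that the variance is so large that $\Delta$ is bounded. The second assumes $\log(2\lceil p/k\rceil)\le n$ and lower bounds on $\sigma$. None of these conditions is needed above.
\end{remark}

\appendix
\section{Proofs}

Section~\ref{app:orlicz} uses only Appendix~\ref{app:lemmas}. The other two subsections rely on it.

\subsection{Proofs for Section~\ref{sec:moment}}

Here $\phi(x)=x^2/\sigma^2$ and $\psi(x)=(x/B)^q$, so $v=\sigma$. For independent vectors, \eqref{eq:orlicz} is then \eqref{eq:class}. Lemma~\ref{lem:closed}, applied to the gauge $\psi/w$, gives
\begin{equation}\label{eq:FR}
 F(t,0,w)\asymp R_\sigma(t,Bw^{1/q}),
\end{equation}
and both sides vanish for $w=0$. Since $m\mapsto me^{t/m}$ decreases on $(0,t]$, we also have
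\begin{equation}\label{eq:Fvar}
 F(t,s,w)\le\sigma\sqrt{e^t/n}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Theorems~\ref{thm:upper} and \ref{thm:lower}, it suffices to show that $\Theta(\delta)\asymp\Gamma(\delta)$ for $\delta\in(0,1]$. Their first two terms coincide. By Lemma~\ref{lem:split} and \eqref{eq:FR}, the third term of $\Gamma(\delta)$ is of order $n^{-1}\sup_{a\in\Ac_\psi(0)}\norm{(h(a,t_k))_k}$. It remains to pass from $\Ac_\psi(0)$ to the larger set $\Ac_\psi(u/4)$.

Let $a\in\Ac_\psi(u/4)$ have witness $\ell$. Write $a=a'+a''$, where $a'$ keeps the entries with $\ell_i\le q$. Then $a'/e\in\Ac_\psi(0)$, and by \eqref{eq:h},
\[
 h(a,t_k)\le h(a',t_k)+h(a'',t_k)\le e\,h(a'/e,t_k)+h(a'',t_k).
\]
We have $a_i\le Bn^{1/q}e^{\ell_i/q}$, and $e^x+e^y\le e^{x+y}$ for $x,y\ge1$. Hence $h(a'',t_k)\le\sum_ia_i''\le B(n/\delta)^{1/q}$. Lemma~\ref{lem:flat} and \eqref{eq:Fvar} give $h(a'',t_k)^2\le100\sigma^2ne^{t_k}$, and
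\[
 \frac1p\sum_ke^{t_k}\le\frac{e\delta^{-1/4}}p\sum_k(p/k)^{1/4}\le\frac4\delta .
\]
Thus $(h(a'',t_k))_k\in20\,\Yc_\delta$, and this part is absorbed by the second term.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:topk}]
Use $\Gamma\asymp\Theta$ and Corollary~\ref{cor:orlicz}, where now
\[
 F(L,u,1)=\max_{m\in[n],\,m\le L}\min\big\{\sigma\sqrt{m/n}\,e^{L/(2m)},\ B(m/n)^{1-1/q}e^{u/(qm)}\big\}.
\]
A term with $m\ge u/q$ is at most $eF(L,0,1)$. A term with $m<u/q$ is at most the term with $m=1$, because $me^{L/m}\le e^L$ and $me^{u/(qm)}\le e^{u/q}$. So $F(L,u,1)$ has the order of $F(L,0,1)$ plus the term with $m=1$, and \eqref{eq:FR} gives the formula. When $u=0$, the term with $m=1$ is at most $F(L,0,1)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:multi}]
Let $\delta=1$ and $\rho(t)=(t/\log(e+\sqrt t))^{3/4}$. For $1\le t\le n$ and $\theta\in[0,1]$ we have $R_\sigma(t,\theta B)=\theta(t/\log(e+\theta^2\sqrt t))^{3/4}$. Treating $\theta\ge t^{-1/8}$ and $\theta<t^{-1/8}$ separately gives
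\begin{equation}\label{eq:rho}
 \theta\rho(t)\le R_\sigma(t,\theta B)\le2\theta\rho(t)+t^{5/8}.
\end{equation}
Let $N=\lfloor\log_2t_1\rfloor\asymp\log\log p$ and $k_s=\max\{k:t_k\ge2^s\}$ for $0\le s\le N$. Thus $k_0=p$, and for $s\ge1$ we have $k_s=\lfloor pe^{-2^{s+2}}\rfloor$ and $k_s/k_{s-1}\le2e^{-2^{s+1}}$. Define
\[
 \norm x=\sum_{s=0}^N\frac1{k_s\rho(2^s)}\sum_{j\le k_s}|x|_{(j)} .
\]
Since $\rho(2^s)\asymp(2^s/(1+s))^{3/4}$,
\begin{equation}\label{eq:ind}
 \norm{\one_{[k_r]}}=\sum_{s=0}^N\frac{1\wedge(k_r/k_s)}{\rho(2^s)}\asymp\frac1{\rho(2^r)} .
\end{equation}
Corollary~\ref{cor:topk} gives $\mu_k\asymp\rho(t_k)$, so \eqref{eq:ind} yields the first claim. The third follows from $(\mu_k)_k\lesssim\sum_s\rho(2^s)\one_{[k_s]}$ and from $\mu_k\gtrsim\rho(2^s)$ for $k\le k_s$.

By \eqref{eq:ind}, the first term of $\Gamma(1)$ is $\lesssim\sum_s2^{s/2}/\rho(2^s)\lesssim1$, and the second is at most $\norm{\one_{[p]}}\lesssim1$. For the third, given $(b_l)$, let $\theta_s=\max\{b_l/B:2^s\le t_l<2^{s+1}\}$, so that $\sum_s\theta_s^4\le1$. By \eqref{eq:rho}, the vector in that term is $\lesssim\sum_s(\theta_s\rho(2^s)+2^{5s/8})\one_{[k_s]}$. Its norm is therefore $\lesssim1+\sum_s\theta_s\lesssim N^{3/4}$. Conversely, the choice $b_{k_s}=B(N+1)^{-1/4}$ for all $s$, with the other $b_l$ zero, gives norm at least $(N+1)^{3/4}$. Theorem~\ref{thm:main} completes the proof.
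\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:profile}]
\emph{Upper bound.} By Jensen's inequality, the first $k$ coordinates contribute at most the first term. For $j>k$ use \eqref{eq:coord} below with the gauge $x^2/\sigma_j^2$, and write $g_j,h_j$ for the corresponding functions. Let $Z=1\vee(\sum_i\norm{X_i}_\infty^q/(nB^q))^{1/q}$. Then $\Eb Z^2\le2$, and the vector $a$ in \eqref{eq:coord} satisfies $a/Z\in\Ac_\psi(0)$. By \eqref{eq:h}, Lemma~\ref{lem:flat} and \eqref{eq:FR}, we get $g_j(L_j)+h_j(a,L_j)\lesssim nDZ$. Taking $t=L_j\vee(T_j/25)$ and using \eqref{eq:h} again,
\[
 |\bar X(j)|\lesssim y_j/n+DZ(1+W_j),\qquad W_j=e^{T_j/25}\one\{T_j>25L_j\}.
\]
Since $\Eb e^{T_j/2}\le17$, we have $\Eb W_j^2\le17e^{-10L_j}\le17(k/j)^2$, so $\sum_{j>k}\Eb W_j^2\le17k$. By the Cauchy--Schwarz inequality, the terms $DZ(1+W_j)$ contribute $\lesssim\sqrt kD$. Finally, $y_j=\max_i|X_i(j)|$ gives
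\[
 \Eb\norm y_{(k),2}\le\sqrt kA,\qquad A=\min\Big\{\Big(\frac nk\sum_{j\le p}\sigma_j^2\Big)^{1/2},\ Bn^{1/q}\Big\},
\]
and $\sqrt kA/n$ is the second term.

\emph{Lower bound.} The first term is attained, up to a constant, by $X_i=\varepsilon_i(\sigma_1,\dots,\sigma_p)$ with independent signs $\varepsilon_i$. For the third, apply Theorem~\ref{thm:main} and Corollary~\ref{cor:topk} to the first $j$ coordinates with variance bound $\sigma_j^2$, and set the others to zero.

If $n\sum_{j\le k}\sigma_j^2\ge kA^2/2$, the second term is at most $\sqrt2$ times the first. Otherwise the numbers $\pi_j=n\sigma_j^2/A^2$, $j>k$, are at most one and have sum at least $k/2$. Put $X_1(j)=\varepsilon_1A\zeta_j$ for $j>k$, with independent $\zeta_j\sim{\rm Bernoulli}(\pi_j)$, and set all other entries of $X_1,\dots,X_n$ to zero. The constraints hold. By \eqref{eq:PZ}, $\norm{X_1}_{(k),2}\ge\sqrt kA/2$ with probability at least $1/12$. Lemma~\ref{lem:iid} with $\delta=1/4$ turns this into an iid example.
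\end{proof}

\subsection{Proofs for Section~\ref{sec:orlicz}}\label{app:orlicz}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Put $M=(\norm{X_i}_\infty)_{i\le n}$ and $y_j=\max_i|X_i(j)|$. In the notation of Lemma~\ref{lem:thin}, let $a=M^{[25]}/8$.

Fix $j$ and write $z=(|X_i(j)|)_{i\le n}$. By \eqref{eq:gauge}, $\sum_i\Eb_{i-1}X_i(j)^2\le2nv^2$. Let $T_j$ be the least integer $t\ge1$ for which
\[
 z/4\in\Ac_\phi(t)\qquad\text{and}\qquad n|\bar X(j)|\le3g(t)+2\sum_{i\le t}z_{(i)} .
\]
Lemmas~\ref{lem:budget} and \ref{lem:jumps} give $\Pb(T_j>t)\le4e^{-t}$ for integers $t\ge0$. Hence $\Eb e^{T_j/2}\le4e/(\sqrt e-1)\le17$.

Let $t\ge1\vee(T_j/25)$. By Lemma~\ref{lem:thin} and $z\le M$, the first $\lfloor t\rfloor$ entries of $z^{[25]}/8$ form a feasible vector for $h(a,t)$. Therefore
\[
 \sum_{i\le T_j}z_{(i)}\le25z_{(1)}+25\sum_{i\le t}z_{(25i)}\le25y_j+200h(a,t).
\]
As $g(T_j)\le5g(t)$, we obtain the pathwise bound
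\begin{equation}\label{eq:coord}
 n|\bar X(j)|\le15g(t)+50y_j+400h(a,t)\qquad\text{for all }t\ge1\vee(T_j/25).
\end{equation}

By Markov's inequality and Lemma~\ref{lem:budget}, each of the following four statements fails with probability at most $\delta/4$:
\begin{gather*}
 \sum_je^{T_j/2}\le\frac{68p}\delta,\qquad M/4\in\Ac_\psi(u+\log4),\\
 \sum_{i,j}\phi(|X_i(j)|)\le\frac{4np}\delta,\qquad\sum_i\psi(M_i)\le\frac{4n}\delta .
\end{gather*}
Assume that all four hold. By the first, the $k$th largest $T_j$ is at most $2\log(68p/(k\delta))\le25t_k$. By the second, \eqref{eq:A} and Lemma~\ref{lem:thin}, we have $a\in\Ac_\psi(u/4)$. The last two give $y/2\in\Yc_\delta$. Apply \eqref{eq:coord} with $t=t_k$ to the coordinate having the $k$th largest $T_j$. For every symmetric norm, the triangle inequality then gives $\norm{\bar X}\le400\Theta(\delta)$.

Passing from confidence parameter $1$ to $\delta$ increases each $t_k$ by at most $u/4$. Also $e^{-u/8}\Ac_\psi(u/4)\subset\Ac_\psi(0)$ and $\sqrt\delta\,\Yc_\delta\subset\Yc_1$. So \eqref{eq:h} gives $\Theta(\delta)\le2\delta^{-1/2}\Theta(1)$, and
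\[
 \Eb\norm{\bar X}=\int_0^1Q_\delta(\norm{\bar X})\,d\delta\le1600\,\Theta(1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By Lemma~\ref{lem:iid}, it suffices to do the following for each of the three terms of $n\Theta(\delta)$: find independent symmetric vectors satisfying \eqref{eq:orlicz} whose sum has norm $\gtrsim$ that term with probability $\gtrsim\delta$. All auxiliary variables below are independent, and the $\varepsilon_i$ are uniform signs.

For the first term, use Lemma~\ref{lem:ranks} with $a=(v,\dots,v)$, $\xi^t_i=v\varepsilon_i$ and $H=g/8$. To check its hypothesis, partition $[n]$ into $m=\lfloor n\wedge t\rfloor$ blocks of size at least $n/(2m)$. By the Paley--Zygmund inequality, a sum of $r$ signs is at least $\sqrt r/4$ with probability at least $(15/16)^2/6>e^{-2}$. With probability at least $e^{-2t}$ this happens in every block, and then $\sum_i\xi_i^t\ge v\sqrt{nm/2}/4\ge g(t)/8$.

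For the second term, let $y\in\Yc_\delta$. With probability $\delta$ let $X_1$ be a uniformly permuted copy of $\varepsilon_1y$, and otherwise let $X_1=0$. Put $X_i=0$ for $i>1$.

For the third term, let $a\in\Ac_\psi(u/4)$ and use Lemma~\ref{lem:ranks} with $H=h(a,\cdot)$. If $x$ attains $h(a,t)$ with witness $\ell$, take $\xi_i^t=\varepsilon_i\zeta_ix_i$ with $\zeta_i\sim{\rm Bernoulli}(e^{-\ell_i})$. Their sum equals $h(a,t)$ with probability at least $2^{-t}e^{-t}\ge e^{-2t}$.

The last assertion follows from $\Eb\norm{\bar X}\ge Q_{1/4}(\norm{\bar X})/4$ and $\Theta(1/4)\ge\Theta(1)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:orlicz}]
Note that $L/9\le t_k\le L$, and that $t_k\le t_j\le t_k+\frac14\log(k/j)$ for $j\le k$. For $H=g$ or $H=h(a,\cdot)$, \eqref{eq:h} gives $H(t_k)\le H(t_j)\le2(k/j)^{1/4}H(t_k)$. Hence $\norm{(H(t_j))_j}_{(k),2}\asymp\sqrt kH(t_k)$.

Let $A=\phi^{-1}(np/(k\delta))\wedge\psi^{-1}(n/\delta)$. Then $A\one_{[k]}\in\Yc_\delta$, and \eqref{eq:gauge} gives $\norm y_{(k),2}^2\le2kA^2$ on $\Yc_\delta$. It remains to show that
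\[
 A+\sup_{a\in\Ac_\psi(u/4)}h(a,t_k)\asymp nF(L,u,1).
\]
The bound $\lesssim$ follows from the term $m=1$ of $F$ and from Lemma~\ref{lem:flat}. Conversely, write $nF(L,u,1)=mz$, with $m$ the maximizer. Then $z\le\sqrt eA$, and $x=z\one_{[m]}$ lies in $\Ac_\phi(L)\cap\Ac_\psi(u)$. By Lemma~\ref{lem:thin}, $a=x^{[9]}$ lies in $\Ac_\psi(u/4)$ and is itself feasible for $h(a,t_k)$. Thus $mz\le9z+9\lfloor m/9\rfloor z\le9\sqrt eA+9h(a,t_k)$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:weibull}}

\begin{proof}[Proof of Corollary~\ref{cor:weibull}]
The gauge $\omega$ vanishes on $[0,1]$. It satisfies $e^{x^\alpha}\le e+\omega(x)$, and $\omega(x/C_\alpha)\le e^{x^\alpha}/2$ for a large enough $C_\alpha\ge1$. So dividing a member of either class by $2C_\alpha$ gives a member of $\Pc(\phi,\psi)$. Conversely, by Jensen's inequality and $e+1\le4$, dividing an iid member of $\Pc(\phi,\psi)$ by $2^{1/\alpha}$ gives a member of the class. Theorems~\ref{thm:upper} and \ref{thm:lower} now yield the first assertion.

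The same properties give $\omega^{-1}(y)\asymp_\alpha\log^{1/\alpha}(e+y)$ for $y\ge0$. Substituting this in Corollary~\ref{cor:orlicz} and Lemma~\ref{lem:closed} gives the two formulas.
\end{proof}

\section{Auxiliary Lemmas}\label{app:lemmas}

A symmetric norm is nondecreasing in each absolute coordinate. A gauge satisfies, for $c\ge1$ and $y>0$,
\begin{equation}\label{eq:gauge}
 \phi(x/c)\le\phi(x)/c^2,\qquad\phi^{-1}(cy)\le\sqrt c\,\phi^{-1}(y),\qquad
 x^2\le\phi^{-1}(y)^2\big(1+\phi(x)/y\big).
\end{equation}
The set $\Ac_\phi(t)$ grows with $t$ and is closed under permuting or decreasing entries. Lowering a witness by a total of at most $d\ge0$ shows that
\begin{equation}\label{eq:A}
 e^{-d/2}\Ac_\phi(t+d)\subset\Ac_\phi(t).
\end{equation}
The function $h$ is nondecreasing in both arguments, and for $c\ge1$, $d\ge0$,
\begin{equation}\label{eq:h}
 h(ca,t)\le c\,h(a,t),\qquad h(a,t+d)\le2e^dh(e^{-d/2}a,t),\qquad g(t+d)\le e^dg(t).
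\end{equation}
For the middle inequality, keep the $\lfloor t\rfloor$ largest entries of a feasible vector. They carry at least a fraction $1/(2+d)\ge e^{-d/2}/2$ of its sum. Then apply \eqref{eq:A}.

If $N$ is a sum of independent indicators with mean $\mu$, the Paley--Zygmund inequality gives
\begin{equation}\label{eq:PZ}
 \Pb(N\ge\mu/2)\ge\frac{\mu}{4(1+\mu)} .
\end{equation}
Finally, let $W_i\ge0$ be adapted with $\Eb_{i-1}W_i\le1+d_i$, where the $d_i\ge0$ are predictable and $\sum_id_i\le d$ almost surely. Then $\prod_{i\le m}W_ie^{-d_i}$ is a supermartingale, so
\begin{equation}\label{eq:prod}
 \Eb\prod_iW_i\le e^d .
\end{equation}

\begin{lemma}\label{lem:budget}
Let $\phi$ be any gauge, and let $\xi_i\ge0$ be adapted with $\sum_{i\le n}\Eb_{i-1}\phi(\xi_i)\le n$ almost surely. Then $\Pb(\xi/4\notin\Ac_\phi(t))\le e^{-t}$ for $t\ge0$.
\end{lemma}

\begin{proof}
Put $z_i=\phi(\xi_i)/n$. By \eqref{eq:prod}, $\Eb\prod_i(1+\lambda z_i)\le e^\lambda$. So, outside an event of probability at most $\sum_{\lambda\ge1}e^{-t-\lambda}\le e^{-t}$,
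\[
 \sum_i\log(1+\lambda z_i)\le t+2\lambda\qquad\text{for all integers }\lambda\ge1 .
\]
Assume this. If $\sum_iz_i\le16$, then $\ell=0$ is a witness for $\xi/4$. Otherwise choose $\tau>0$ with $\sum_i(z_i\wedge\tau)=16$. Some $z_i$ exceeds $\tau$, so $\tau\le16$. With $\ell_i=\log(1\vee z_i/\tau)$, \eqref{eq:gauge} gives $\sum_i\phi(\xi_i/4)e^{-\ell_i}\le n$.

Take $\lambda=\lceil e/\tau\rceil$ and $s=\lambda\tau\in[e,e+16]$. On this interval $\log s\ge s/8$. Treating $z_i\le\tau$ by concavity and $z_i>\tau$ directly,
\[
 \log(1+\lambda z_i)\ge\ell_i+\frac{z_i\wedge\tau}\tau\log s\ge\ell_i+\frac\lambda8(z_i\wedge\tau).
\]
Summing gives $t+2\lambda\ge\sum_i\ell_i+2\lambda$, so $\ell$ is a witness.
\end{proof}

For a vector of length $n$, order statistics of index larger than $n$ are set to zero.

\begin{lemma}\label{lem:jumps}
Let $\xi_1,\dots,\xi_n$ be real martingale differences with $\sum_i\Eb_{i-1}\xi_i^2\le2nv^2$ almost surely. For each integer $t\ge1$, with probability at least $1-3e^{-t}$,
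\[
 \Big|\sum_i\xi_i\Big|\le3g(t)+2\sum_{i\le t}|\xi|_{(i)} .
\]
\end{lemma}

\begin{proof}
This is trivial for $t\ge n$. Otherwise let $\tau=2v\sqrt{n/t}$, so that $2nv^2/\tau^2=t/2$. Apply $\exp(x-(|x|-1)_+)\le1+x+x^2$ at $x=\pm\xi_i/\tau$. By \eqref{eq:prod} and Markov's inequality, with probability at least $1-2e^{-t}$,
\[
 \Big|\sum_i\xi_i\Big|\le\frac32t\tau+\sum_i(|\xi_i|-\tau)_+=3g(t)+\sum_i(|\xi_i|-\tau)_+ .
\]
The number $N$ of indices with $|\xi_i|>\tau$ satisfies $\Eb e^N\le e^{(e-1)t/2}\le e^t$, by Chebyshev's inequality and \eqref{eq:prod}. So $N\le2t$ with probability at least $1-e^{-t}$, and then the last sum is at most $2\sum_{i\le t}|\xi|_{(i)}$.
\end{proof}

\begin{lemma}\label{lem:thin}
For $z\in[0,\infty)^n$ and an integer $r\ge1$, let $z^{[r]}=(z_{(ri)})_{i\le n}$. For any gauge $\phi$, if $z\in\Ac_\phi(t)$, then $z^{[r]}\in\Ac_\phi(t/r)$.
\end{lemma}

\begin{proof}
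Assume that $z$ is nonincreasing, with witness $\ell$. For $ri\le n$, let $\iota(i)$ minimize $\ell$ over $\{r(i-1)+1,\dots,ri\}$. Then $z_{ri}\le z_{\iota(i)}$ and $\sum_i\ell_{\iota(i)}\le t/r$.
\end{proof}

\begin{lemma}\label{lem:flat}
Let $t\ge1$, and let $x\in\Ac_\phi(t)$ have at most $t$ nonzero entries. Suppose that $\sum_i\psi(x_i)e^{-\ell_i'}\le nw$ for some $\ell'\ge0$ with $\sum_i\ell_i'\le s$. Then $\sum_ix_i\le10nF(t,s,w)$.
\end{lemma}

\begin{proof}
Let $I\ne\varnothing$ be the support of $x$ and let $\ell$ be a witness. With $0/0=0$, put
\[
 c_i=\max\Big\{\frac1{|I|},\ \frac{\ell_i}t,\ \frac{\phi(x_i)e^{-\ell_i}}n,\ \frac{\ell_i'}s,\ \frac{\psi(x_i)e^{-\ell_i'}}{nw}\Big\},\qquad i\in I .
\]
Then $c_i\le1$ and $\sum_{i\in I}c_i\le5$, so some $i$ has $x_i/c_i\ge\frac15\sum_lx_l$. The integer $m=\lfloor1/c_i\rfloor$ satisfies $1\le m\le|I|\le n\wedge t$. From $c_i\le1/m$ we get $\phi(x_i)\le(n/m)e^{t/m}$ and $\psi(x_i)\le(nw/m)e^{s/m}$. Hence $nF(t,s,w)\ge mx_i\ge x_i/(2c_i)$.
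\end{proof}

\begin{lemma}[Dividing the envelope among ranks]\label{lem:split}
With $w$ ranging over nonnegative vectors such that $\sum_{l\le p}w_l\le1$,
\[
 \sup_{a\in\Ac_\psi(0)}\norm{(h(a,t_k))_k}\asymp n\sup_w\Big\Vert\Big(\max_{l\ge k}F(t_l,0,w_l)\Big)_k\Big\Vert .
\]
\end{lemma}

\begin{proof}
Given $w$, write $nF(t_l,0,w_l)=m_lz_l$ with $m_l$ the maximizer. Let $a$ be the entrywise maximum of the vectors $z_l\one_{[m_l]}$. Then $\sum_i\psi(a_i)\le\sum_lm_l\psi(z_l)\le n$, and $h(a,t_k)\ge h(a,t_l)\ge m_lz_l$ for $l\ge k$. This proves $\gtrsim$.

Conversely, fix $a\in\Ac_\psi(0)$, $a\ne0$. The sequence $h_k=h(a,t_k)$ is positive and nonincreasing. Set $k_1=p$. As long as it exists, let $k_{r+1}$ be the largest $k$ with $h_k\ge4h_{k_r}$. Let $x^r$ attain $h_{k_r}$, and define
\[
 \tilde x_i^r=\tfrac12x_i^r\,\one\Big\{x_i^r>2\max_{r'<r}x_i^{r'}\Big\},
\]
where an empty maximum is zero. The discarded entries of $x^r$ sum to at most $2\sum_{r'<r}h_{k_{r'}}\le\frac23h_{k_r}$. Hence $\sum_i\tilde x_i^r\ge h_{k_r}/6$.

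For fixed $i$, the successive nonzero values $\tilde x_i^r$ at least double and never exceed $a_i/2$. So $\sum_r\psi(\tilde x_i^r)\le\psi(a_i)$ by \eqref{eq:gauge}. Put $w_{k_r}=n^{-1}\sum_i\psi(\tilde x_i^r)$, and $w_l=0$ for the other $l$. Then $\sum_lw_l\le1$, and Lemma~\ref{lem:flat} gives $h_{k_r}\le60nF(t_{k_r},0,w_{k_r})$. Finally, for each $k$, the smallest $k_r\ge k$ satisfies $h_k<4h_{k_r}$.
\end{proof}

\begin{lemma}\label{lem:closed}
Let $\phi(x)=x^2/\sigma^2$, $\psi\not\equiv0$ and $t\ge1$. For real $m>0$ put $f(m)=(m/n)\psi^{-1}(n/m)$, and let $\Lambda=nf(t)^2/(\sigma^2t)$ and $\Delta=\log(e+\Lambda)$. Then
\[
 F(t,0,1)\asymp\min\big\{f(n),\ \sigma\sqrt{e^t/n},\ f(t/\Delta)\big\}.
\]
\end{lemma}

\begin{proof}
We have $F=\max_m(f_0(m)\wedge f(m))$, where $f_0(m)=\sigma\sqrt{m/n}\,e^{t/(2m)}$ decreases on $(0,t]$. By \eqref{eq:gauge}, $f(m)/\sqrt m$ is nondecreasing, and clearly $f(m)/m$ is nonincreasing. Hence
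\[
 \frac mt\Lambda e^{-t/m}\le\frac{f(m)^2}{f_0(m)^2}\le\Lambda e^{-t/m},\qquad0<m\le t .
\]
Put $m_0=t/\Delta$, so that $f\le f_0$ on $(0,m_0]$. If $m_0\ge1$, the choice $m=\lfloor m_0\wedge n\rfloor$ gives $F\ge f(m_0\wedge n)/2$. If $m_0<1$, the choice $m=1$ gives $F\ge f_0(1)\wedge f(m_0)$. This proves $\gtrsim$.

For the converse, $F\le f(n)\wedge f_0(1)$. If $m\le4m_0$, then $f(m)\le4f(m_0)$. If $4m_0<m\le t$, then $\Delta>4$, and the displayed ratio at $4m_0$ is at least $(4/\Delta)(e^\Delta-e)e^{-\Delta/4}\ge1$. In that case $f_0(m)\le f_0(4m_0)\le f(4m_0)\le4f(m_0)$.
\end{proof}

\begin{lemma}[Reaching all ranks at once]\label{lem:ranks}
Let $a\in\Ac_\psi(u/4)$, and let $H\ge0$ be nondecreasing on $[1,\infty)$. Suppose that for each $t\ge1$ there is a vector $\xi^t\in\Real^n$ with independent symmetric entries such that
\[
 |\xi_i^t|\le a_i,\qquad\sum_i\Eb\phi(|\xi_i^t|)\le n,\qquad\Pb\Big(\sum_i\xi_i^t\ge H(t)\Big)\ge e^{-2t}.
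\]
Then there are independent symmetric $X_i$ satisfying \eqref{eq:orlicz} such that $\norm{\sum_iX_i}\gtrsim\norm{(H(t_k))_k}$ with probability $\gtrsim\delta$.
\end{lemma}

\begin{proof}
We build an $n\times p$ matrix with independent symmetric rows $Z_i$, each column being a copy of some $\xi^t$. Let $\ell$ be a witness for $a$. Set $X_i=\eta_iZ_i$, where the $\eta_i\sim{\rm Bernoulli}(e^{-\ell_i})$ are independent of each other and of the matrix. Then \eqref{eq:orlicz} holds, and all $\eta_i$ equal one with probability at least $\delta^{1/4}$.

Let $\tau_k=1\vee\frac14\log(p/k)$. Since $H(t_k)\le H(t_p)+H(\tau_k)$, it suffices to treat the two summands separately. For the first, let all columns equal one copy of $\xi^{t_p}$. Then $\norm{\sum_iZ_i}\ge H(t_p)\norm{\one_{[p]}}$ with probability at least $e^{-2}\delta^{1/2}$.

For the second, take independent columns, column $j$ being a copy of $\xi^t$ with $t=\tau_{\lceil j^2/p\rceil}$. If $j\le\sqrt{kp}$, then $\lceil j^2/p\rceil\le k$. The sum of column $j$ is then at least $H(\tau_k)$ with probability at least $e^{-2}j/p$. So the number $N_k$ of columns with sum at least $H(\tau_k)$ satisfies
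\[
 \Eb N_k\ge\sum_{j\le\sqrt{kp}}\frac j{e^2p}\ge\frac k{4e^2}\ge\frac k{30},
\]
and \eqref{eq:PZ} gives $\Pb(N_k\ge k/60)\ge1/124$.

Put $W_k=H(\tau_k)\one\{N_k\ge k/60\}$ and $A=\norm{(H(\tau_k))_k}$. Then $\norm W\le A$ and $\Eb\norm W\ge\norm{\Eb W}\ge A/124$. Hence $\Pb(\norm W\ge A/248)\ge1/248$. Finally, $W_k\le|\sum_iZ_i|_{(\lceil k/60\rceil)}$. Splitting the indices $k$ by their residue modulo $60$ gives $\norm W\le60\norm{\sum_iZ_i}$.
\end{proof}

\begin{lemma}[Reduction to iid vectors]\label{lem:iid}
Let $\delta\in(0,1/4]$ and $\eta\in(0,1]$. Suppose that independent symmetric $X_i$ satisfy \eqref{eq:orlicz} and $\Pb(\norm{\sum_iX_i}\ge x)\ge\eta\delta$. Then there are iid symmetric $X_i'$ satisfying \eqref{eq:orlicz} with $\Pb(\norm{\sum_iX_i'}\ge c_\eta x)>\delta$, where $c_\eta>0$ depends only on $\eta$. The gauge $\phi$ may depend on the coordinate.
\end{lemma}

\begin{proof}
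Split $[n]$ at random into two halves. For one $m\in\{\lfloor n/2\rfloor,\lceil n/2\rceil\}$, a uniform $m$-subset $J$ then satisfies $\Pb(\norm{\sum_{i\in J}X_i}\ge x/2)\ge\eta\delta/2$.

Let $I_1,\dots,I_n$ be iid uniform on $[n]$. Given them, draw $\tilde X_i$ independently from the law of $X_{I_i}$. The $\tilde X_i$ are iid, symmetric, and satisfy \eqref{eq:orlicz}. The set $U=\{I_1,\dots,I_n\}$ has $\Eb(n-|U|)\le n/e$, so $|U|\ge n/2$ with probability at least $1-2/e>1/4$. On this event, a uniform $m$-subset $J$ of $U$ is a uniform $m$-subset of $[n]$. Given the $I_i$ and $J$, the sum $\sum_i\tilde X_i$ is a copy of $\sum_{i\in J}X_i$ plus an independent symmetric vector. Adding such a vector does not decrease the norm with probability at least $1/2$. Hence $\Pb(\norm{\sum_i\tilde X_i}\ge x/2)\ge\eta\delta/16$.

Take $N=\lceil64/\eta\rceil$ independent copies $(\tilde X_i^r)_i$ and put $X_i'=N^{-3/2}\sum_r\tilde X_i^r$. For any gauge and any $z_r\ge0$,
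\[
 \phi\Big(N^{-3/2}\sum_rz_r\Big)\le\phi\Big(N^{-1/2}\max_rz_r\Big)\le\frac1N\sum_r\phi(z_r),
\]
so \eqref{eq:orlicz} is preserved. L\'evy's inequality states that $\Pb(\max_r\norm{S_r}\ge z)\le2\Pb(\norm{\sum_rS_r}\ge z)$ for independent symmetric vectors $S_r$. With $S_r=\sum_i\tilde X_i^r$ it gives
\[
 \Pb\Big(\Big\Vert\sum_iX_i'\Big\Vert\ge\frac x{2N^{3/2}}\Big)\ge\frac{1-e^{-4\delta}}2>\delta.\qedhere
\]
\end{proof}

\end{document}
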